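# THE GRADIENT METHOD AT DEGENERATE STRICT SADDLE POINTS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $X$ be a vector of activity levels, $Y$ a vector of multipliers, and $Z=(X,Y)$. Vector inequalities hold componentwise, and a prime denotes transposition. The letters $c$, $C$ denote positive constants that may change from line to line. With the problem of maximizing $g(X)$ subject to $f_j(X)\le 1$, $X\ge0$, we associate

$$F(X,Y)=g(X)+\sum_j Y_j\,[1-f_j(X)].\tag{1}$$

We call $\bar Z\ge0$ a *strict saddle point* if

$$F(X,\bar Y)<F(\bar X,\bar Y)\le F(\bar X,Y)\tag{2}$$

for all $Y\ge 0$ and all $X\geq0$ near $\bar X$, other than $\bar X$. The multiplier need not be unique. A bar on $F$ denotes evaluation at $\bar Z$. As in Arrow and Hurwicz [1], $i$ is a *corner* index if $\bar F_{X_i}<0$, and $j$ is one if $\bar F_{Y_j}>0$. The other indices are *interior*.

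In [1] the gradient method is shown to converge locally when $F$ is analytic and

(a) the Hessian of $F$ in the interior components of $X$ is negative definite at $\bar Z$;

(b) all interior components of $\bar X$ and $\bar Y$ are positive.

Arrow and Hurwicz obtain (a) by raising the $f_j$ to a high power, and they suggest that (b) may be unnecessary. Analyticity serves them only for expansions of low order. For ordinary steepest ascent it does much more: every strict local maximum of an analytic function is asymptotically stable, whatever its Hessian (Absil and Kurdyka [2]). We ask whether analyticity can likewise take the place of (a). *Is a strict saddle point of an analytic program stable merely because it is a strict saddle point?*

For linear constraints, under (b), the answer is yes. Nearby solutions converge, at a rate given by the order of the maximum, and no concavity is needed (Theorem 1). Neither restriction can be removed (Theorem 2). A single quadratic constraint can make the saddle point unstable, and so can the failure of (b) at a single index. Thus, for linear constraints, either (a) or (b) may be dropped, but not both.

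The earlier stability theorems known to us assume more than (2). Strict concavity is used in [3]. Cherukuri, Gharesifard and Cortés [4] give the closest results; they require local concavity, strong quasiconcavity, or further conditions on the second derivatives near the saddle points. The coherence condition of [5] amounts to requiring that the distance to the saddle point not increase. The gradient inequality behind [2] does not carry over directly, since $F$ is not monotone along solutions; Mourrat [6] shows that even two-sided Polyak–Łojasiewicz inequalities do not ensure convergence.

Our proof replaces the squared distance by a slightly deformed one. Constructions made one stratum at a time, with estimates in terms of the distance to the lower strata, go back to Mostowski [7]. Lai and Song [8] use nearest-point projections on strata to follow subgradient sequences.

## 2. Description of the Gradient Method.

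The method is the system

$$\dot X_i=F_{X_i},\qquad \dot Y_j=-F_{Y_j},\tag{1}$$

with the proviso that a negative right-hand side is replaced by $0$ when the variable on the left is $0$. Solutions are absolutely continuous and satisfy the system almost everywhere. When $F$ is smooth, they exist locally and are unique, with or without (b) [9]. We call $\bar Z$ *stable* if solutions that start sufficiently near it remain in any prescribed neighborhood of it.

The difficulty appears already for $F=-V(x)-y'Ax$, where $x=X-\bar X$, $y=Y-\bar Y$ and

$$V=(x_2-x_1^2)^2+x_1^6 .$$

Away from the boundary, $(|x|^2+|y|^2)/2$ has the derivative $-x\cdot\nabla V$. On the curve $x_2=3x_1^2/2$ this equals $x_1^4/2-6x_1^6$. The distance to the saddle point therefore increases at points arbitrarily near it.

## 3. Theorems.

**Theorem 1.** *Let the $f_j$ be linear (constant terms allowed), let $\bar Z$ be a strict saddle point satisfying* (b)*, and let $g$ be analytic near $\bar X$. Then $\bar Z$ is stable, and every solution that starts sufficiently near it converges to a strict saddle point $Z^*=(\bar X,Y^*)$. If $q>2$ is such that*

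$$F(\bar X,\bar Y)-F(X,\bar Y)\ge c\,|X-\bar X|^q\quad\text{for } X\ge0 \text{ near }\bar X,\tag{1}$$

*then $|Z(t)-Z^*|=O(t^{-1/(q-2)})$.*

Such a $q$ exists by Łojasiewicz's inequality [10, Theorem 6.4]. The proof uses only (1) and the infinite differentiability of $g$. The rate is attained by $g=-(X-1)^q$, with $q$ even and no constraint functions.

**Theorem 2.** *In each of the following classes there is a program with polynomial $g$ and an unstable strict saddle point:*

(i) *two activities and one quadratic constraint, with* (b) *satisfied;*

(ii) *three activities and two linear constraints, with* (b) *failing at one index only.*

*In both examples (1.2) holds for all $X\geq0$ other than $\bar X$, and the binding constraints, including sign constraints, have linearly independent gradients.*

## 4. A Substitute for the Squared Distance.

The squared distance suits homogeneous functions because its gradient is the vector field in Euler's identity. We construct a function whose gradient nearly satisfies Euler's identity for a given polynomial map, with a degree that varies from point to point.

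In this section $z\in\mathbb R^n$, $r=|z|$, and all sets, maps and families are semialgebraic. We use freely the standard facts on curve selection, semialgebraic choice, piecewise smoothness and uniform finiteness [11]. We also need three published results.

(P) Given a function $f(a,t)$, with $t$ real, its domain is a finite union of sets on each of which $f=b(a)\,|t-\theta(a)|^k\,u(a,t)$, with $k$ constant, $t\neq\theta(a)$ and $|u-1|<1/2$ [12].

(S) A compact set of dimension $d$, $0<d<n$, is the union of a set of smaller dimension and finitely many *sheets*. A sheet is the graph, in suitable orthogonal coordinates, of a $C^2$ map $\xi$ on a bounded open set $U\subset\mathbb R^d$, with $|\xi_u|\le C$ and $|\xi_{uu}|\le C/\operatorname{dist}(u,\partial U)$ ([13]; [14, Theorem 2.6]).

(R) For closed $K$ there is a $C^1$ function $\rho$ on the complement of $K$, with bounded gradient, such that $c\operatorname{dist}(z,K)\le\rho\le C\operatorname{dist}(z,K)$ [14, Theorem 1.1].

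For a vector function $f(s)$ of small $s>0$, put $Ef=s\,df/ds$. Unless $f$ vanishes near $0$, it has an *order* $k$, meaning that $f/s^k$ has a finite nonzero limit. By Puiseux expansion,

$$Ef=kf+o(|f|).\tag{1}$$

An *arc* is a function $z(s)$ of order $1$.

A *gauge* is a function $N(z;v)$ that is a seminorm in $v$ for each $z$; it need not be continuous in $z$. It is *logarithmic* if for every family of curves $z_a(t)$ there is a $C$ such that

$$\operatorname{meas}\{t:\ N(z_a;dz_a/dt)>\lambda\}\le C/\lambda\quad\text{for all }a\text{ and all }\lambda>0.$$

Sums of logarithmic gauges are logarithmic, as is any gauge dominated by a logarithmic one.

**Lemma 1.** (i) *For every family of vector functions $f_a(t)$, the set where $|df_a/dt|>\lambda|f_a|$ has measure at most $C/\lambda$. In particular, $|f_z v|/|f|$ is a logarithmic gauge if $f$ is a $C^1$ map without zeros.*

(ii) *If $N$ is a logarithmic gauge on a bounded open set $U\subset\mathbb R^d$, there is a compact set $K\supset\partial U$, of dimension less than $d$, such that $N(u;v)\le C|v|/\operatorname{dist}(u,K)$.*

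*Proof.* (i) It suffices to treat scalar $f$. Apart from finitely many points, the set is a union of boundedly many intervals, on each of which $f$ is $C^1$, is nonzero, and has one of the forms in (P). On the middle third of such an interval, $\log|f|$ varies by at most a constant, while its derivative exceeds $\lambda$ in absolute value. So the interval has length at most $C/\lambda$.

(ii) Let $\phi_i(u)=N(u;e_i)$, where $e_i$ is the $i$-th unit vector. Choose $K$ so that on each component of $U\setminus K$ every $\phi_i$ is $C^1$ and $\partial\phi_i/\partial u_i$ has constant sign or vanishes identically. Then $\phi_i\ge\phi_i(u)$ on a segment parallel to $e_i$ of length $\operatorname{dist}(u,K)$. Applying the definition to the family of lines parallel to $e_i$ gives $\phi_i(u)\operatorname{dist}(u,K)\le C$. ∎

**Lemma 2.** *Let $N$ be a logarithmic gauge on $\mathbb R^n\setminus\{0\}$ with $N(z;v)\le C|v|/r^M$ for some positive integer $M$. For every $\epsilon>0$ there is a $C^1$ function $W$ on a punctured neighborhood of $0$, tending to $0$ at $0$, such that along every arc*

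$$\limsup_{s\to0}N\big(z;\nabla W(z)-Ez\big)\le\epsilon .\tag{2}$$

*Proof.* Say that $N$ is *controlled* by a compact set $K$ containing $0$ if $N(z;v)\le C|v|/\operatorname{dist}(z,K)$. Only small $z$ matter. By Lemma 1(ii), applied to a punctured ball, we may therefore assume that $N$ is controlled by a set $K$ of dimension less than $n$. We use induction on the dimension of $K$ and, within each dimension, on the number of sheets.

If $K$ is finite, take $W=r^2/2$. Then (2) follows from $Ez=z+o(r)$.

Otherwise write $K=K_0\cup\Gamma$. Here $\Gamma$ is a sheet, and $K_0$ is compact, has one sheet fewer, and contains $0$ and the frontier of $\Gamma$.

*A tube about $\Gamma$.* Put

$$\delta=\operatorname{dist}(z,\Gamma),\qquad \hat\delta=(\delta^2+r^{2M})^{1/2},\qquad T=\{z:\ \delta<\eta_0\operatorname{dist}(z,K_0)\}.$$

By (S), in a ball of radius $c\operatorname{dist}(z,K_0)$ about $z\in T$, the sheet is a graph with curvature at most $C/\operatorname{dist}(z,K_0)$. Hence, for small $\eta_0$, each $z\in T$ has a unique nearest point $p=\pi(z)$ in $\Gamma$. This point lies outside $K_0$, $|p|$ is comparable to $r$, and $\pi$ is $C^1$. Put $\nu=z-p=\nabla(\delta^2/2)$. The Jacobian $\Pi$ of $\pi$ at $z$ is symmetric, has norm at most $2$, and has as its range the tangent space at $p$. In particular $\Pi\nu=0$. The two bounds on $N$ give

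$$N(z;v)\le C|v|/\hat\delta\quad\text{in }T.\tag{3}$$

*Three simpler gauges.* For $p\in\Gamma\setminus K_0$ define

$$N_1(p;v)=\sup\{N(z;\Pi v):\ z\in T,\ \pi(z)=p\},$$

and let $N_1=0$ elsewhere. This gauge is logarithmic. Indeed, given a family of curves $p(t)$ in $\Gamma\setminus K_0$, choose $z(t)$ attaining at least half the supremum for $v=\dot p$. Since $\Pi\dot z=\dot p$, we have $\Pi\dot p=\dot z-\dot\nu-\Pi\dot\nu$. By (3),

$$N_1(p;\dot p)\le 2N(z;\dot z)+C|\dot\nu|/|\nu|,$$

the last term being omitted where $\dot\nu=0$. Lemma 1(i) completes the verification.

Now $N_1(p;v)$ depends only on the tangential part of $v$. Apply Lemma 1(ii) in the coordinates $u$ of the sheet. Since $\xi_u$ is bounded, we find that $N_1$ is controlled by a compact set $K_1$, obtained by adding to $K_0$ a set of smaller dimension than $\Gamma$.

Take $\rho$ as in (R) for $K_1$, with $\rho=0$ on $K_1$. Fix $\eta>0$ so small that

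$$T_1=\{z\ne0:\ \hat\delta\le2\eta\rho\}$$

lies in $T$, and $\delta\le\operatorname{dist}(z,K_1)/2$ on $T_1$. The set $T_1$ is closed in $\mathbb R^n\setminus\{0\}$ and misses $K_1$. For $z\in T_1$, the segment from $p$ to $z$ lies in $T$ and projects to $p$, and $\rho$ varies on it by a bounded factor.

Let $N_0=N$ where $\hat\delta\ge\eta\rho$, and $N_0=0$ elsewhere. Since $\operatorname{dist}(z,K)+r^M\ge c\min(\hat\delta,\rho)$, this gauge is controlled by $K_1$. Finally, let

$$N_2(z;v)=|v\cdot\nabla\delta|/(\hat\delta+\rho)\quad\text{on }T\setminus\Gamma,$$

and $N_2=0$ elsewhere. It is controlled by $K_1$, and it is logarithmic because it is at most $|v\cdot\nabla\delta|/\delta$.

All three gauges are at most $C|v|/r^M$. By induction there is a function $W_0$ satisfying (2) for $N_0+N_1+N_2$.

*The function $W$.* Let $\beta$ be a nonincreasing $C^1$ function, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $L\ge1/\epsilon$ be an integer. Define

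$$\kappa=\frac1L\sum_{j=1}^{LM}\beta\big(\delta/r^{j/L}\big),\qquad W_1=W_0\circ\pi+\tfrac12\kappa\delta^2,$$

$$\chi=\beta\big(\hat\delta/(\eta\rho)\big),\qquad W=W_0+\chi\,(W_1-W_0).$$

The function $\chi$ is $0$ outside $T_1$, and $\kappa$ is constant near each point of $\Gamma\cap T$. So $W$ is $C^1$, and it tends to $0$ at $0$.

We prove (2) with $C\epsilon$ in place of $\epsilon$, which suffices. The estimates below hold for small $s$, and the constants in $O(\cdot)$ depend neither on $\epsilon$ nor on the arc. After shortening, an arc lies either outside $T_1$ or in it. Outside $T_1$ we have $W=W_0$ and $N=N_0$, and there is nothing to prove.

Let the arc lie in $T_1$. Then $p(s)$ is also an arc. Let $k\geq1$ be the order of $\nu$, with $k=\infty$ if $\nu\equiv0$.

If $k\le M$, then $|\kappa-k|\le1/L$. Also, at most one term of $\kappa$ has a nonzero gradient, so that $|\nabla\kappa|\le C/(L\delta)$. If $k>M$, then $\kappa=M$ near the arc, and both $\nu$ and $E\nu$ are $o(\hat\delta)$. In either case, by (1),

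$$\nabla(\tfrac12\kappa\delta^2)-E\nu=O(\epsilon\hat\delta),\qquad \Pi\,E\nu=o(\hat\delta).$$

Since $Ez=Ep+E\nu$ and $Ep=\Pi\,Ez=\Pi\,Ep+\Pi\,E\nu$, it follows that

$$\nabla W_1(z)-Ez=\Pi\,\big[\nabla W_0(p)-Ep\big]+O(\epsilon\hat\delta).$$

By (3) and the choice of $N_1$,

$$N(z;\nabla W_1-Ez)=O(\epsilon).\tag{4}$$

If $\hat\delta<\eta\rho$ along the arc, then $W=W_1$ near it, and we are done.

There remains the case $\eta\rho\le\hat\delta\le2\eta\rho$. Here $N=N_0$, so (4) holds for $W_0$ as well. Moreover $N(z;\nabla\chi)\le C/\rho^2$, and

$$\nabla W=\chi\nabla W_1+(1-\chi)\nabla W_0+(W_1-W_0)\nabla\chi .$$

It is therefore enough to show that $W_1-W_0=O(\epsilon\rho^2)$. This is trivial if $\nu\equiv0$. Otherwise, apply the mean value theorem to $W_0(p+\tau\nu)-k\tau^2\delta^2/2$ as a function of $\tau$. It gives $\tau(s)\in(0,1)$ such that the arc $\tilde z=p+\tau\nu$ satisfies

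$$W_0(z)-W_0(p)-\tfrac12k\delta^2=\big[\nabla W_0(\tilde z)-k\tau\nu\big]\cdot\nu .\tag{5}$$

Now $Ep\cdot\nu=0$, and $E\tau\to0$ because $\tau$ is bounded. Hence $E\tilde z\cdot\nu=k\tau\delta^2+o(\delta^2)$. By the choice of $N_2$,

$$[\nabla W_0(\tilde z)-E\tilde z]\cdot\nu=O(\epsilon\rho^2).$$

So (5) is $O(\epsilon\rho^2)$. Since also $(\kappa-k)\delta^2=O(\epsilon\hat\delta^2)$, the lemma follows. ∎

## 5. Proof of Theorem 1.

*Removal of the corners.* In a small ball about $\bar Z$ the interior components are positive, by (b). Each positive corner component decreases there at a rate of at least $c$, and a zero one stays zero. Hence the corner components all vanish after a time $O(|Z(0)-\bar Z|)$, during which $Z$ moves by $O(|Z(0)-\bar Z|)$. They remain zero as long as $Z$ is in the ball.

Let $x$, $y$ be the interior components of $X-\bar X$, $Y-\bar Y$, and let $A$ be the interior block of $(\partial f_j/\partial X_i)$. Once the corner components vanish, $F=\bar F-V(x)-y'Ax$, where $V(0)=0$ and $V(x)\ge c|x|^q$. The system becomes

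$$\dot x=-\nabla V(x)-A'y,\qquad \dot y=Ax .$$

If $X$ has no interior index, the solution is now at rest. Otherwise, the component $y^0$ of $y$ in the kernel of $A'$ is constant and does not affect the motion. We omit it, so that $y$ lies in the range of $A$. With $z=(x,y)$ and $r=|z|$,

$$\dot z=Jz-\nabla V(z),\qquad J(x,y)=(-A'y,Ax),\tag{1}$$

where $J$ is skew-symmetric and $V$ is regarded as a function of $z$.

*The rotated objectives.* Let $P$ be the Taylor polynomial of $V$ of degree $\lceil q\rceil$. Near $0$,

$$P-V=O(|x|V),\qquad \nabla P-\nabla V=O(V).\tag{2}$$

Let $G$ be the closure of $\{e^{tJ}\}$, a compact group of orthogonal maps. The polynomials $P\circ R$, $R\in G$, span a finite-dimensional space $\mathcal P$. Give it a $G$-invariant inner product with $\|P\|=1$. Let $\Phi$ be the polynomial map whose components form an orthonormal basis of $\mathcal P$, and put

$$\mu(z)=|\Phi(z)|=\max\{Q(z):\ Q\in\mathcal P,\ \|Q\|\le1\}.$$

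Then $\mu$ is $G$-invariant, and near $0$

$$c\,r^q\le\mu(z)\le C r^2,\qquad \mu(z)\le C\int_0^1V(e^{tJ}z)\,dt .\tag{3}$$

For the lower bound, note that $\mu(z)\ge P(e^{tJ}z)$ for all $t$. The supremum over $t$ of the length of the $x$-part of $e^{tJ}z$ is a norm in $z$: if it vanishes, then $x=0$ and $A'y=0$, so $y=0$. The bound $Cr^2$ holds because every member of $\mathcal P$ vanishes to second order.

For the last inequality, observe that a linear functional $\ell$ on $\mathcal P$ that annihilates $P\circ e^{tJ}$ for $0\le t\le1$ does so for all $t$, by analyticity in $t$, and so is zero. Hence $\int_0^1|\ell(P\circ e^{tJ})|\,dt$ is a norm on the dual of $\mathcal P$. Apply the equivalence of norms to evaluation at $z$, and use (2).

*The Liapounov function.* On a small punctured ball put

$$N(z;v)=|\Phi_z v|/\mu+|v|/r,$$

and let $N=0$ outside it. By Lemma 1(i) and (3), Lemma 2 applies. Take $W$ for an $\epsilon\le1/4$ to be fixed below. For all small $z\neq0$,

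$$|\nabla W-z|\le2\epsilon r,\qquad |\Phi_z\nabla W-k\Phi|\le2\epsilon\mu\ \text{ for some }k=k(z)\ge2 .\tag{4}$$

For otherwise the semialgebraic set on which (4) fails would contain an arc. Along any arc, however, $\Phi$ has an order $k\ge2$, so that $\Phi_z\,Ez=k\Phi+o(\mu)$ and $Ez=z+o(r)$. Then (4.2) gives (4) for small $s$.

In particular, if $Q\in\mathcal P$, $\|Q\|=1$ and $Q(z)\ge0$, then $\nabla W\cdot\nabla Q\ge2Q-2\epsilon\mu$ at $z$. Define

$$D(z)=\int_G W(Rz)\,dR,\qquad D(0)=0,$$

using normalized Haar measure. Apply the preceding inequality to $Q=P\circ R^{-1}$ at the point $Rz$, and integrate. We obtain

$$\nabla D\cdot\nabla P\ge2P-2\epsilon\mu,\qquad \nabla D\cdot Jz=0,\qquad |\nabla D-z|\le r/2 .$$

Thus $r^2/4\le D\le3r^2/4$. By (1) and (2), near $0$,

$$\dot D\le-V+2\epsilon\mu .\tag{5}$$

*One unit of time.* The right side of (5) may be positive, but we show that its integral over a unit interval is negative. Since $V\ge0$ is smooth, Taylor's formula at $x-\nabla V/C$ gives $|\nabla V|^2\le CV$ near $0$. So $\sqrt V$ is Lipschitz.

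Consider a solution near $0$ on $[t_0,t_0+1]$, and let $I$ be the integral of $V(z(t))$ over this interval. For $t$, $t_1$ in the interval, variation of constants gives

$$|z(t)-e^{(t-t_1)J}z(t_1)|\le\int_{t_0}^{t_0+1}|\nabla V|\,dt\le C\sqrt I .$$

Hence $V(e^{(t-t_1)J}z(t_1))\le2V(z(t))+CI$. Integrate in $t$, and use (3) and the invariance of $\mu$. The result is

$$\mu(z(t_1))\le C_1I\quad\text{for all }t_1\in[t_0,t_0+1],$$

where $C_1$ does not depend on $\epsilon$. Fix $\epsilon\le1/(4C_1)$. Then (5) and (3) give

$$D(z(t_0+1))-D(z(t_0))\le-I/2\le-c\,D(z(t_0))^{q/2}.\tag{6}$$

In one unit of time, $|z|$ grows by at most a fixed factor. So (6) proves stability. It also gives $D=O(t^{-2/(q-2)})$, which is the stated rate.

The limit $Y^*$ is $\bar Y$ with $y^0$ added to its interior components, so $F(\bar X,Y^*)=\bar F$. Since $A'y^0=0$, the difference $F(X,Y^*)-F(X,\bar Y)$ is a linear form in the corner components of $X$, with small coefficients. Near $\bar X$, the quantity $\bar F-F(X,\bar Y)$ is at least $V(x)$ plus $c$ times the sum of those components. Hence $(\bar X,Y^*)$ is a strict saddle point. ∎

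## 6. Remarks on the Hypotheses; Proof of Theorem 2.

**Condition (a) without (b).** Let the $f_j$ be linear, and let $x=X-\bar X$, $y=Y-\bar Y$ include all components. The proviso in (2.1) can only lower the derivative of $(|x|^2+|y|^2)/2$. That derivative is therefore at most

$$x\cdot F_X(X,\bar Y)-y\cdot\bar F_Y,$$

which under (a) is at most $-c|x|^2$ near $\bar Z$. This is the estimate of [1]. It gives stability and, since the speed is bounded, $X(t)\to\bar X$. So (a) alone suffices.

**A quadratic constraint.** Let $\bar X=(1,1)$, $\bar Y=1$ and $y=Y-1$. Let $v$, $w$ be orthonormal coordinates for $X-\bar X$. Put

$$e=v-w^2,\qquad V=\tfrac12e^2+w^6,\qquad h=w+3vw,\qquad f=1+h,\qquad g=h-V .$$

Then $F=-V-yh$, so $\bar Z$ is a strict saddle point satisfying (b). The system is

$$\dot v=-e-3wy,\qquad \dot w=2we-6w^5-y(1+3v),\qquad \dot y=w(1+3v).$$

Let $\rho^2=w^2+y^2$, $\psi=(w^2-y^2-wy)/5$ and $\xi=e-\psi$. Up to errors $O(\rho|\xi|+\rho^3)$ we have $\dot w=-y$ and $\dot y=w$. Up to errors $O(\rho^2|\xi|+\rho^4)$ we have $\dot e=-e-wy$ and $\dot\psi=-\psi-wy$. Thus

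$$\dot\xi=-\xi+O(\rho^2|\xi|+\rho^4),\qquad \tfrac{d}{dt}(\rho^2/2)=2w^2\psi+2w^2\xi-6w^6 .$$

The mean of $2w^2\psi$ on the unit circle is $\frac25(\frac38-\frac18)=\frac1{10}$. So there is a quartic form $Q(w,y)$ with $wQ_y-yQ_w=\rho^4/10-2w^2\psi$. The function $H=\rho^2/2+Q-10\xi^2$ then satisfies

$$\dot H=\rho^4/10+2w^2\xi+20\xi^2+o(\rho^4+\xi^2)\ge c\,(\rho^4+\xi^2).$$

Since $H$ takes positive values arbitrarily near $\bar Z$, Liapounov's instability theorem proves Theorem 2(i).

**Linear constraints with neither (a) nor (b).** Let $\bar X=(0,1,1)$, $\bar Y=(1,1)$ and $y=Y-\bar Y$. Use the orthonormal coordinates

$$u=(X_1+X_2-1)/\sqrt2,\qquad w_1=(X_1-X_2+1)/\sqrt2,\qquad w_2=X_3-1 .$$

Put

$$\phi=w_1^2+(w_2-uw_1)^2-(u+u^{20})^2,\qquad V=\tfrac12\phi^2+u^{80},$$

$$f_j=1+w_j,\qquad g=w_1+w_2-V .$$

Then $F=-V-y\cdot w$, and $V>0$ for $X\ne\bar X$. So $\bar Z$ is a strict saddle point, and (b) fails for $X_1$ only.

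Write $\zeta_j=w_j+iy_j$ and $z=(u,\zeta_1,\zeta_2)\in\mathbb R^5$. Let $Jz=(0,i\zeta_1,i\zeta_2)$, and let $a$ be the gradient of $u+w_1=\sqrt2X_1$. Near $0$ the system is

$$\dot z=Jz-\nabla V+\lambda a,\qquad a\cdot z\ge0,\qquad\lambda\ge0,$$

and almost everywhere

$$\lambda>0\quad\text{implies}\quad a\cdot z=0,\quad 2\lambda=y_1+a\cdot\nabla V.\tag{1}$$

For small $\sigma>0$ put $\alpha=\sigma^{20}$ and $b=\sigma+\alpha$. The points

$$p(\sigma,\theta)=\big(\sigma,\ be^{i\theta},\ (\sigma-i)\,be^{i\theta}\big)$$

form a surface $\Sigma$ on which $\phi=0$. It consists of orbits of $e^{tJ}$. Since $a\cdot p=b(1+\cos\theta)-\alpha$, each orbit crosses slightly into the forbidden region $X_1<0$. We show that the resulting contacts with the boundary push the solution outward along $\Sigma$.

After magnification by $1/\sigma$, the surface is smoothly close to a fixed cone. So a point $z$ within $c\sigma$ of it has a unique nearest point $p(\sigma,\theta)$. Put $\nu=z-p$, $\delta=|\nu|$ and $\Delta=\delta+\alpha$. The flow $e^{tJ}$ preserves $\sigma$ and $\delta$, and advances $\theta$ at unit rate. Moreover $|\nabla\theta|\le C/\sigma$, while $\nabla\sigma$ is tangent to $\Sigma$ at $p$ and equals $\tau/|\tau|^2+O(\delta/\sigma)$. Here $\tau$ is the part of $p_\sigma$ orthogonal to $p_\theta$, and $|\tau|^2\to3$ as $\sigma\to0$. From $p_\sigma\cdot p_\theta=b^2$ and $|p_\theta|^2=(2+\sigma^2)b^2$ we get

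$$\tau=p_\sigma-\frac{p_\theta}{2+\sigma^2},\qquad a\cdot\tau\ge\frac{b\sin\theta}{2+\sigma^2}-20\sigma^{19}.\tag{2}$$

Suppose that $\sigma$ is small and $\delta\le\sigma^{16}$. Taylor's formula gives

$$\phi=O(\sigma\delta),\quad \nabla V=O(\sigma^2\Delta),\quad \nu\cdot\nabla\phi=\phi+O(\delta^2),\quad\nabla\sigma\cdot\nabla\phi=O(\delta).$$

When $\lambda>0$, (1) gives $a\cdot\nu=-a\cdot p\le\alpha$, as well as $b(1+\cos\theta)\le C\Delta$ and $b\sin\theta=2\lambda+O(\Delta)$. Consequently, with $\theta$ taken modulo $2\pi$,

$$\lambda>0\quad\text{implies}\quad|\theta-\pi|\le C\sqrt{\Delta/\sigma},\quad\lambda\le C\sqrt{\sigma\Delta}.\tag{3}$$

In particular $\dot\theta=1+o(1)$ as $\sigma\to0$. Also

$$\tfrac d{dt}\delta^2\le-2\phi^2+2\alpha\lambda+C\sigma\Delta^3,\tag{4}$$

and, by (2),

$$\dot\sigma\ge c\lambda^2-C\lambda\Delta/\sigma-C\sigma\Delta^2\ge c\lambda^2-C\Delta^2/\sigma^2 .\tag{5}$$

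Consider one revolution, from $\theta=0$ at time $0$ to $\theta=2\pi$. Mark initial and final values by the subscripts $0$ and $1$, and assume

$$\delta_0\le\sigma_0^{17}.\tag{6}$$

Let $\Lambda=\int\lambda\,dt$, and let $\hat\Delta$ be the maximum of $\Delta$, both taken up to the current time. As long as $\delta\le\sigma^{16}$, (3) gives $\Lambda\le C\hat\Delta$, and hence $|\sigma-\sigma_0|\le C\hat\Delta$. Then (4) gives

$$\hat\Delta^2\le C\Delta_0^2+C\alpha_0\hat\Delta+C\sigma_0\hat\Delta^3,$$

so that $\hat\Delta\le C\Delta_0$. The condition $\delta\le\sigma^{16}$ therefore persists through the revolution. From now on $\Lambda$ refers to the whole revolution; it satisfies $\Lambda\le C\Delta_0$.

We next bound $\int\phi^2$ from below. With $\omega=\zeta_2-u\zeta_1$,

$$\phi(e^{tJ}z)=\tfrac12(|\zeta_1|^2+|\omega|^2)-(u+u^{20})^2+\tfrac12\operatorname{Re}\big[(\omega+i\zeta_1)(\omega-i\zeta_1)e^{2it}\big].$$

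Let $S$ be the $L^2(0,1)$ norm of this function of $t$. Its constant term and the coefficient of $e^{2it}$ are both $O(S)$. Near $\Sigma$, $|\omega-i\zeta_1|$ is comparable to $\sigma$. Hence $\omega+i\zeta_1=O(S/\sigma)$, and then $|\zeta_1|-(u+u^{20})=O(S/\sigma)$. Comparing $z$ with the point of $\Sigma$ having the same $u$ and the same $\arg\zeta_1$, we get $S\ge c\sigma\delta$.

During the first unit of time $\lambda=0$, by (3), and so $z(t)=e^{tJ}z(0)+O(\sigma_0^2\Delta_0)$. Thus

$$\int\phi^2\,dt\ge c\sigma_0^2\delta_0^2-C\sigma_0^6\Delta_0^2 .\tag{7}$$

At $\theta=\pi$ we have $a\cdot p=-\alpha$ and $a\cdot z\ge0$, so $\delta\ge\alpha/\sqrt2$. Integrating (4) up to that time yields $\Delta_0^2\le C\delta_0^2+C\alpha_0\Lambda$. Together with (4) and (7), this gives

$$\delta_1^2-\delta_0^2\le-c\sigma_0^2\Delta_0^2+C\alpha_0\Lambda .\tag{8}$$

By (3) and (6), $\lambda$ is positive for a time at most $C\sigma_0^8$. So (5) and Schwarz's inequality give

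$$\sigma_1-\sigma_0\ge c\,\sigma_0^{-8}\Lambda^2-C\sigma_0^{-2}\Delta_0^2 .\tag{9}$$

Two conclusions follow. First, (6) and (8) give

$$\delta_1^2\le(1-c\sigma_0^2+C\sigma_0^3)\,\sigma_0^{34},$$

while $\sigma_1\ge\sigma_0(1-C\sigma_0^{16})$. Hence (6) holds again at the start of the next revolution. Second, by (8) and (9), the function $H=\sigma^6-\delta^2$ satisfies

$$H_1-H_0\ge c\,\sigma_0^{-3}\Lambda^2-C\Delta_0\Lambda+(c\sigma_0^2-C\sigma_0^3)\Delta_0^2\ge c\,\sigma_0^2\Delta_0^2\ge c\,\sigma_0^{42}.$$

All these estimates hold as long as $\sigma_0$ is below a fixed number $\sigma^*$.

Start at the admissible point $p(s,0)$, with $s>0$ arbitrarily small. Initially $H=s^6$. At the start of each later revolution $H\ge s^6$, and so $\sigma\ge s$. Thus $H$ gains at least $cs^{42}$ in every revolution until $\sigma$ reaches $\sigma^*$. The saddle point is unstable, and Theorem 2(ii) is proved. ∎

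Theorem 1 is local and concerns continuous time. We have not treated finite steps, or programs whose optimal $X$ is not isolated.

## 7. Economic Interpretation.

Read $g$ as social utility, $f_j-1$ as the excess demand for input $j$, and $Y_j$ as its price. Under (2.1), each activity expands at a rate equal to its marginal value less its marginal cost, and each price responds to the excess demand in its own market. Condition (1.2) says that the prices $\bar Y$ single out $\bar X$ locally as the plan with the greatest surplus. Condition (b) says that every idle activity makes a loss and every free good is in excess supply.

With constant returns and analytic utility, Theorem 1 shows that these two conditions suffice for local convergence. Marginal utility need not be diminishing, and the authorities need not distort prices by a power of excess demand. Any constant positive speeds of adjustment will do, since they can be absorbed in the units of measurement.

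Theorem 2 shows how supporting prices can fail to be stable. In the first example take $w=(x_1+x_2)/\sqrt2$ and $v=(x_1-x_2)/\sqrt2$, where $x=X-\bar X$. The excess demand becomes

$$h=(x_1+x_2)/\sqrt2+\tfrac32(x_1^2-x_2^2),$$

so that a plant with rising marginal cost shares one input with a plant with falling marginal cost. In the second example returns are constant, but one activity exactly breaks even at level zero. If it could be run at negative levels, Theorem 1 would make the optimum stable. Its repeated shutdowns in the course of the price cycle drive the economy away.
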